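# A Tight Query Exponent for Quantum Moment Estimation and Federated Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum federated learning, a client estimates gradients by querying single entries of its data. When the activation is a polynomial, all these gradients are determined by moments of the data. We study the cost of estimating every moment of a fixed order $k$ of $M$ samples in $[-1,1]^D$ to error $\epsilon$, counting only entry queries. Put $p=\lceil k/2\rceil$. First, we give an algorithm with $\widetilde O(D^{k/2+p/(p+1)}/\epsilon)$ queries, which improves the known bounds for every $k\ge3$. Next, we prove a lower bound that matches it up to logarithmic factors when $\epsilon\le c_kD^{-k/2}$ and $M\ge\epsilon^{-2}$. The main step shows that finding the sign of a known random $k$-linear form, at a random point of a cube of dimension $kd$, takes $\widetilde\Theta(d^{p/(p+1)})$ queries. Its proof uses complex interpolation to replace an arbitrary quantum algorithm by a union bound over classical query sequences. Finally, we obtain the optimal cost, in the same regime, of learning a client's whole gradient map on the unit $\ell_1$ ball.

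## I. Introduction

Federated learning trains a shared model from gradients computed by the owners of the data [1]. Yu, Gao and Lin proposed a quantum version in which each client reads its data through an entry oracle [2]. Their stated cost per iteration is $\widetilde O(D^2/\epsilon^3)$, or $\widetilde O(D/\epsilon^3)$ if the parameters are also kept in quantum memory. Their design separates the static data from the changing parameters. This suggests asking how many queries suffice to extract, once, everything that later iterations will need. For polynomial activations, this is the problem of estimating a moment tensor.

Two earlier methods apply. In 2021, Cornelissen, Hamoudi and Jerbi built a multivariate mean estimator on Jordan's gradient algorithm [3], [4]. If each sample is read in full, it estimates the $k$th moments with $\widetilde O(D^{k/2+1}/\epsilon)$ entry queries. In 2022, van Apeldoorn et al. gave a method for entrywise tomography of mixed states [5]. Applied to tensor powers of the samples, it uses $\widetilde O(D^{3k/4}/\epsilon)$ queries for even $k$. The lower bounds in these papers are for general random vectors and states, and do not determine the cost of moments.

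In this paper, we determine the exponent for every order. Throughout, $k\ge1$ is fixed and $p=\lceil k/2\rceil$. Constants may depend on $k$, and tildes hide powers of $\log(D/\epsilon)$.

**Theorem 1.** *All $k$th moments of $M$ samples in $[-1,1]^D$ can be estimated to error $\epsilon$, with probability $2/3$, using $\widetilde O(D^{k/2+p/(p+1)}/\epsilon)$ entry queries. If $D$ is large enough, $\epsilon\le c_kD^{-k/2}$ and $M\ge\epsilon^{-2}$, then every quantum algorithm needs*

$$\Omega\!\left(\frac{D^{k/2+p/(p+1)}}{\epsilon\log^4D}\right)$$

*queries.*

For example, fourth moments cost $D^{8/3}/\epsilon$, whereas both earlier methods give $D^3/\epsilon$. The upper bound is not new for $k\le2$.

The factor $D^{p/(p+1)}$ comes from a problem about a single sample. Divide $x\in\{\pm1\}^{kd}$ into $k$ blocks of $d$ coordinates, called *sites*. For a set $S$ containing one site of each block, put $x_S=\prod_{l\in S}x_l$. With independent standard Gaussians $t_S$, define

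$$h_t(x)=d^{-k/2}\sum_St_Sx_S .$$

Let $\mathcal B_T$ be the set of functions $b(x)$ that are expected values of the $\pm1$ output of a $T$-query quantum algorithm.

**Theorem 2.** *For uniform $x$, $d\ge2$ and $1\le T\le d$,*

$$\mathbb E_t\sup_{b\in\mathcal B_T}\mathbb E_x[b\,h_t]=O\!\left(T^{(p+1)/2}d^{-p/2}\log^kd\right).\tag{1}$$

*When $t$ is known, finding the sign of $h_t(x)$ with probability $0.99$, averaged over $t$ and $x$, takes $d^{p/(p+1)}$ queries up to powers of $\log d$.*

The polynomial method cannot give this bound for $k\ge3$. With high probability $\|h_t\|_\infty=O(\sqrt d)$, so a bounded polynomial of degree $O(\sqrt d)$ approximates its sign on most inputs. The closest earlier result we know is that of Briët and Palazuelos, who used random cubic forms to separate bounded from completely bounded norms [6]. That concerns a constant number of queries.

We use several known ideas. The algorithm combines the many-particle, or Kikuchi, form of a tensor [7], [8] with the balance of setup and reflection costs in Ambainis's walk [9]. The lower bound starts from a negative-weight adversary [10], written in the Fourier basis of a purified input [11]. Its interpolation step follows the idea of Sutter, Berta and Tomamichel [12]. The resulting products are estimated with Cartier–Foata normal forms [13] and a dyadic argument in the spirit of rough paths [14]. The passage to many samples uses the catalysts of Belovs and Yolcu [15] and extrapolation as in direct product theorems [16].

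Section II reviews the model. Section III gives the algorithm, and Section IV proves both theorems. Section V treats federated regression, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Review of the Model and Tools

A client holds $\mathbf x_1,\dots,\mathbf x_M\in[-1,1]^D$, accessed as in [2] through

$$O_X:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|\mathbf x_i^j\rangle .$$

We count calls to this oracle and its inverse, possibly controlled. Operations independent of the data are free. The goal is an entrywise estimate of

$$\mu=\frac1M\sum_i\mathbf x_i^{\otimes k}.$$

We use three published tools.

*A) Gradient readout* [5, Cor. 9]. For $0<\varepsilon\le1/6$ there is a finite grid $\mathcal G\subset[-\frac12,\frac12]$, symmetric about zero, with the following property. Suppose a unitary controlled by $t\in\mathcal G^n$ has a real top-left entry within $\varepsilon/1000$ of $t\cdot u$, for all but a $48^{-2}$ fraction of $t$. Then $O(\varepsilon^{-1}\log(2n))$ uses estimate $u$ entrywise to error $\varepsilon$, with probability $5/6$.

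*B) Linear amplification* [17]. Let $a=\langle\Psi|U|\Psi\rangle$ be real, and let $\gamma\ge1$ satisfy $\gamma|a|\le1/2$. With $O(\gamma\log(\gamma/\xi))$ controlled uses of $U^{\pm1}$ and of the reflection about $\Psi$, one obtains a unitary whose expectation in $|\Psi\rangle|0\rangle$ is within $\xi$ of $\gamma a$.

*C) Matrix series* [18]. Let the $t_S$ be independent, each either standard Gaussian or symmetric in $[-1,1]$. Let the $n\times n$ matrices $C_S$ satisfy $\|\sum C_SC_S^\dagger\|\le v$ and $\|\sum C_S^\dagger C_S\|\le v$. Then $\|\sum t_SC_S\|\ge\lambda\sqrt v$ with probability at most $2ne^{-\lambda^2/2}$.

## III. Quantum Moment Estimation

By tool A, it suffices to encode $t\cdot\mathbf x^{\otimes k}$ in an amplitude, for a sample $\mathbf x$ and a random tensor $t$. Assume $\epsilon\le1/2$. With sufficiently large constants $C_1,C_2,C_3$, chosen in that order, set

$$q=\lceil D^{p/(p+1)}\rceil,\quad \xi=(\epsilon/D)^{C_1},\quad n=\lceil\log_2(1/\xi)\rceil,$$

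$$\lambda=C_2\sqrt n,\quad \sigma=C_3\lambda n^p(D/q)^{p/2},\quad \Lambda=2^{p+1}\lambda D^{k/2}.$$

**(A1) Prepare copies of the sample.** Two queries prepare

$$|\psi\rangle=\frac{|0\rangle}{\sqrt2}+\frac1{\sqrt{2D}}\sum_{j=1}^D\Big(\mathbf x^j|j\rangle+\sqrt{1-(\mathbf x^j)^2}\,|{-j}\rangle\Big).$$

Prepare $\Psi=\psi^{\otimes pq}$, arranged as $p$ groups of $q$ registers.

**(A2) Form an observable.** On $p$ registers, define

$$W=\sum_{j_1,\dots,j_k}t_{j_1\dots j_k}\big(|j_1\dots j_p\rangle\langle j_{p+1}\dots j_{2p}|+\text{h.c.}\big),$$

where $j_{2p}=0$ if $k$ is odd. For $c\in[q]^p$, let $W_c$ act on register $c_i$ of each group $i$. Put $K=q^{-p}\sum_cW_c$. Then

$$\langle\Psi|K|\Psi\rangle=2^{1-p}D^{-k/2}\,t\cdot\mathbf x^{\otimes k}.\tag{2}$$

Let $\widetilde K=K\,\mathbf 1[|K|\le2\sigma]$. This operator depends only on $t$, so encoding $\widetilde K/(2\sigma)$ as a block of a unitary costs no queries.

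**(A3) Amplify.** Apply tool B with $\gamma=\sigma/(2\lambda)$, and then undo (A1). To reflect about $\Psi$, run Grover search for a register that is not in the state $\psi$, flip the phase according to the answer, and uncompute. Each register is tested with $O(1)$ queries. A reflection with error $\xi^2$ therefore costs $O(\sqrt q\log(1/\xi))$ queries.

**(A4) Average and read out.** Run (A1)–(A3) on a uniform superposition of the samples. Take the real part of the top-left entry by averaging the circuit with its inverse. Apply tool A with $u=\mu/\Lambda$ and $\varepsilon=\epsilon/\Lambda$.

## IV. Analysis

### A. Accuracy and cost of the algorithm

We first show that the truncation in (A2) is harmless. Fix $\mathbf x$. For $I\subseteq[p]$, let $P_I$ project the registers in $I$ onto $\psi^\perp$ and the others onto $\psi$. Its rank is $(2D)^{|I|}$. Apply tool C to each of the two summands of $W$. With probability at least $1-\xi$ over $t$,

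$$\|P_IWP_J\|\le\lambda D^{\max(|I|,|J|)/2}\quad\text{for all }I,J.\tag{3}$$

Assume (3). Let $\mathcal V_\ell$ be the subspace in which at most $\ell$ of the $pq$ registers lie in $\psi^\perp$. For a unit vector $v\in\mathcal V_\ell$, counting the choices of $c$ gives

$$\sum_c\|(P_I)_cv\|^2\le\ell^{|I|}q^{p-|I|}.$$

By Cauchy–Schwarz, the compression of $K$ to $\mathcal V_\ell$ has norm at most

$$\sum_{I,J}\|P_IWP_J\|\,(\ell/q)^{(|I|+|J|)/2}\le4^p\lambda\ell^p(D/q)^{p/2}.$$

This is at most $\sigma$ for $\ell=pn$. Since $K\mathcal V_\ell\subseteq\mathcal V_{\ell+p}$, it follows that $\|K^n\Psi\|\le\sigma^n$. Hence

$$|\langle\Psi|K-\widetilde K|\Psi\rangle|\le\frac{\sigma^{2n}}{(2\sigma)^{2n-1}}\le\xi .$$

The case $I=J=\emptyset$ of (3) gives $|\langle\Psi|K|\Psi\rangle|\le\lambda$, so tool B applies. By (2), step (A3) produces an amplitude within $O(\xi)$ of $t\cdot\mathbf x^{\otimes k}/\Lambda$.

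By Cauchy–Schwarz, the tensors that violate (3) add $O(\sqrt\xi)$ to the expected error. The amplitude in (A4) thus differs from $t\cdot\mu/\Lambda$ by $O(\sqrt\xi)$ on average over $t$. Markov's inequality gives the hypothesis of tool A.

One run of (A1)–(A3) costs

$$\widetilde O\big(q+\sqrt q\,(D/q)^{p/2}\big)=\widetilde O(D^{p/(p+1)})$$

queries, and (A4) uses $\widetilde O(D^{k/2}/\epsilon)$ runs. This proves the upper bound in Theorem 1.

The analysis of (A1)–(A3) also applies to the tensor of $h_t$, padded with zeros. Amplitude estimation then gives $h_t(x)$ to any fixed accuracy. Since $h_t(x)$ is standard normal for each $x$, the upper bound in Theorem 2 follows.

### B. Lower bound for one sample

It suffices to prove (1) for odd $k=2r+1$, where $r=p-1$. Indeed, for even $k$, fixing the last block of $x$ leaves a standard Gaussian form of order $k-1$, with the same $p$.

**(B1) Purify the input.** Represent the input in $L^2(\{\pm1\}^{kd})$ with the uniform measure. The characters $|E\rangle=x_E$ form an orthonormal basis, and the initial state is $|\emptyset\rangle=\mathbf 1$. We call the sites of $E$ *occupied*.

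Multiplication by $x_l$ is the Pauli operator $X_l$, which flips the occupation of $l$. Let $Z_l|E\rangle=(-1)^{[l\in E]}|E\rangle$ and $Y_l=iX_lZ_l$. A query is

$$O=\sum_l\Pi_l\otimes X_l,$$

where $\Pi_l$ projects onto query index $l$, and $X_0=I$ is an idle query.

Define

$$G=i\,d^{-k/2}\sum_St_SX_S\operatorname{Maj}(Z_l:l\in S),\qquad X_S=\prod_{l\in S}X_l .$$

Majority is an odd function, so $G$ is Hermitian. Also $G|\emptyset\rangle=ih_t$ and $\langle\emptyset|G|\emptyset\rangle=0$.

Suppose that $b\in\mathcal B_T$ comes from a circuit $U$ and a $\pm1$ observable $Z$. Let $\psi_\pm$ be the outputs of the $2T$-query circuits $U^\dagger e^{\pm i\pi Z/4}U$. Expanding gives

$$\langle\psi_+|G|\psi_+\rangle-\langle\psi_-|G|\psi_-\rangle=2\,\mathbb E_x[bh_t].$$

It is therefore enough to bound the final value of $|\langle G\rangle|$, uniformly over circuits. We again write $T$ for their number of queries.

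**(B2) Compute the change per query.** For a site $j$, let $S$ range over choices of one site from each of the other $2r$ blocks. Put

$$A_S=X_S\,\mathbf 1[\text{exactly $r$ sites of $S$ are occupied}],\qquad B_j=\sum_St_{j,S}A_S .$$

These operators are Hermitian and preserve the number of occupied sites. A vote changes a majority exactly when the other votes are tied, so

$$G-X_jGX_j=2d^{-k/2}Y_jB_j .$$

Let $\psi_\tau$ be the state before query $\tau$. The final $\langle G\rangle$ is $-2d^{-k/2}$ times the sum, over the $k$ blocks, of

$$\mathcal J=\sum_{\tau=1}^T\langle\psi_\tau|H|\psi_\tau\rangle,\qquad H=\sum_{j\in\text{block}}\Pi_j\otimes Y_jB_j .$$

Fix one block. We will prove

$$\mathbb E_t\sup|\mathcal J|=O\big(T(Td)^{r/2}\log^{2r+1}d\big),\tag{4}$$

which implies (1). For $r=0$ this follows from $\|H\|=\max_j|t_j|$, so assume $r\ge1$. In this case, bounding each term by an operator norm would lose a factor of about $\sqrt T$.

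**(B3) Interpolate.** Replace each query by $Oe^{\zeta H}$, and call the final vector $\psi(\zeta)$. The entire function $F(\zeta)=\langle\psi(0)|\psi(\zeta)\rangle$ satisfies

$$F(0)=1,\qquad F'(0)=\mathcal J,\qquad |F(\zeta)|\le1\ \text{ for imaginary }\zeta .$$

Suppose $|F|\le e^a$ on the disc $|\zeta|\le\rho$. On the right half-disc, the function $\phi(\zeta)=2\rho\zeta/(\rho^2+\zeta^2)$ has nonnegative real part, and on the open arc it is real and at least $1$. Thus $Fe^{-a\phi}$ is bounded, and its modulus is at most $1$ on the boundary apart from the two corners. By the maximum principle, its modulus is at most $1$ inside. Letting $\zeta\downarrow0$, and arguing likewise for $F(-\zeta)$, we get

$$|\mathcal J|\le2a/\rho.\tag{5}$$

**(B4) Sum over classical query sequences.** Expanding every query index gives

$$|F(\zeta)|\le\sum_\pi\|V_\pi(\zeta)|\emptyset\rangle\|.\tag{6}$$

Here $\pi$ ranges over the $(kd+1)^T$ index sequences. The product $V_\pi$ has a factor $X_je^{\zeta Y_jB_j}$ for each index $j$ in the fixed block, and a factor $X_l$ for each other index. The right side of (6) does not depend on the algorithm. We bound it with the following lemma, proved in Appendix A.

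**Lemma 1.** *Let $r\ge1$, $L\ge2$, and let $V=V_L\cdots V_1$ act on the other $2r$ blocks. Each $V_\tau$ is either a flip $X_l$ or an operator $\exp(\beta c_\tau B_{j_\tau})$ with $c_\tau\in\mathbb C$ and $|c_\tau|\le1$. These choices are independent of $t$. On $[\tau-1,\tau)$, put $v(s)=0$ in the first case and $v(s)=c_\tau e_{j_\tau}\in\mathbb C^d$ in the second. Suppose that $\|\int_Iv\|_\infty\le2$ for every interval $I$, and that*

$$0\le\beta\le c_r(Ld)^{-r/2}(\log_2L)^{-2r}$$

*for a sufficiently small constant $c_r>0$. Then $|\mathbb E_t\langle\emptyset|V|\emptyset\rangle|\le4^L$.*

Expand the fixed block in the joint eigenbasis of the $Y_j$. Each $X_j$ reverses the eigenvalue of $Y_j$. So $\|V_\pi(\zeta)|\emptyset\rangle\|^2$ is an average of terms $\langle\emptyset|V'^\dagger V'|\emptyset\rangle$, where $V'$ is a product of flips, identities and factors $e^{\pm\zeta B_j}$. For each $j$, the signs of these factors alternate.

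Thus $V'^\dagger V'$ satisfies the interval condition of Lemma 1, with $L=2T$ and $\beta=|\zeta|$. Take the largest $\beta$ that the lemma allows. Then $\mathbb E_t\|V_\pi(\zeta)|\emptyset\rangle\|\le4^T$ on the circle $|\zeta|=\beta$. Cauchy's formula gives

$$\mathbb E_t\max_{|\zeta|\le\beta/2}\sum_\pi\|V_\pi(\zeta)|\emptyset\rangle\|\le2\cdot4^T(kd+1)^T .$$

By (5), (6) and Jensen's inequality, $\mathbb E_t\sup|\mathcal J|=O(T\log d/\beta)$. This proves (4), and hence (1).

Finally, an algorithm that finds the sign with probability $0.99$ has

$$\mathbb E[bh_t]\ge\sqrt{2/\pi}-2\sqrt{0.01}>1/2$$

by Cauchy–Schwarz. Together with (1), this completes the proof of Theorem 2. ∎

### C. Lower bound for a data set

Hardness on one sample yields a perturbation of the uniform distribution that queries can detect only slowly. The next lemma is proved in Appendix B. Its matrices are written in the basis of points of the cube.

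**Lemma 2.** *There are $\alpha,\eta\in(0,1)$, depending only on $k$, with the following property. Let $h$ be a real polynomial of degree at most $k$ on the cube. Suppose $\frac12\le\mathbb Eh^2\le2$ and $\mathbb E[bh]\le\alpha$ for all $b\in\mathcal B_T$. Then there is a real antisymmetric matrix $\Gamma$ such that, with $\varphi=\Gamma\mathbf 1$,*

$$\|\Gamma\|\le1,\qquad\max_l\|[\Gamma,X_l]\|\le1/T,\qquad\|\varphi\|_\infty\le1,\qquad\mathbb E[\varphi h]\ge\eta .$$

**(C1) Choose the hard data.** Set $d=\lfloor D/k\rfloor$ and $T=\lfloor d^{p/(p+1)}/\log^4d\rfloor$. The right side of (1) then tends to zero. For large $d$, the form $h_t$ therefore satisfies the hypotheses of Lemma 2 with probability at least $1/2$. Condition $t$ on this event, and choose $\Gamma,\varphi$ for each $t$. Antisymmetry gives $\mathbb E\varphi=0$.

Draw $m=\lceil\epsilon^{-2}\rceil$ independent samples with density $1+s\varphi$. Repeat each $\lfloor M/m\rfloor$ times and fill the rest of the data matrix with zeros. The repeated samples occupy at least half of the rows. A moment estimator thus gives, with probability $2/3$, an entrywise $2\epsilon$-estimate $\widehat\mu$ of the $d^k$ empirical means of the $x_S$.

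Let $Q$ be the number of queries made by this estimator. Define

$$P(s)=\Pr\Big[t\cdot\widehat\mu>\tfrac\eta4d^{k/2}\|\widehat\mu\|_2\Big],\qquad\delta=\frac{20}\eta\,\epsilon\,d^{k/2}.$$

The probability includes the choice of $t$, and it is a polynomial in $s$. Our assumption on $\epsilon$ ensures that $\delta\le1/4$.

**(C2) $P$ is large at $\delta$.** The vector $\widehat\varphi=(\mathbb E[\varphi x_S])_S$ has norm at most $1$, and $t\cdot\widehat\varphi\ge\eta d^{k/2}$. At $s=\delta$, the empirical means have expected squared distance at most $\epsilon^2d^k$ from $\delta\widehat\varphi$. So, with probability at least $2/3-1/9$,

$$\|\widehat\mu-\delta\widehat\varphi\|_2\le5\epsilon d^{k/2}=\eta\delta/4 .$$

Since $\|t\|_2\le\sqrt2\,d^{k/2}$, this implies $t\cdot\widehat\mu>\frac12\eta\delta d^{k/2}$ and $\|\widehat\mu\|_2\le2\delta$. Hence $P(\delta)\ge1/2$.

**(C3) $P$ is exponentially small near zero.** At $s=0$ the output is independent of $t$. The Gaussian tail bound gives $P(0)\le2e^{-\eta^2d^k/32}$. By Cauchy–Schwarz, $P(s)^2\le P(0)(1+s^2)^m$. As $m\delta^2=O(d^k)$, there is a constant $\kappa\in(0,1)$ with

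$$P(s)\le2e^{-\eta^2d^k/128}\qquad(0\le s\le\kappa\delta).\tag{7}$$

**(C4) $P$ grows slowly in the complex plane.** For complex $|s|\le1/2$, let $u_s$ be multiplication by $\sqrt{1+s\varphi}$. Put $\Gamma_s=\frac12u_s^{-1}\Gamma u_s^{-1}$. Then

$$\Gamma_s^{\mathsf T}=-\Gamma_s,\qquad\|\Gamma_s\|\le1,\qquad\|[\Gamma_s,X_l]\|\le1/T .$$

Solve $R_s'=\Gamma_sR_s$ with $R_0=I$. Then $R_s^{\mathsf T}=R_s^{-1}$ and $\|R_s^{\pm1}\|\le\sqrt e$. Also $R_s\mathbf 1=\sqrt{1+s\varphi}$, because both sides solve the same differential equation. Differentiating $R_s^{-1}X_lR_s$ gives

$$\|R_s^{-1}X_lR_s\|\le1+e|s|/T .$$

For fixed $t$, write the probability in (C1) as

$$\langle0,\mathbf 1|(R_s^{-1})^{\otimes m}\,U^\dagger\Pi U\,R_s^{\otimes m}|0,\mathbf 1\rangle ,$$

where $U$ is the algorithm and $\Pi$ is the accepting projector. This identity also holds for complex $s$. The conjugation changes only the $2Q$ queries, each of which is block diagonal in its index. Averaging over $t$, we obtain

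$$|P(s)|\le\exp(6|s|Q/T).\tag{8}$$

**(C5) Compare the bounds.** Apply the two-constants theorem to the disc $|s|<2\delta$, slit along $[0,\kappa\delta]$. The harmonic measure $\omega>0$ of the slit, seen from $\delta$, depends only on $\kappa$. By (7) and (8),

$$\tfrac12\le P(\delta)\le\big(2e^{-\eta^2d^k/128}\big)^\omega\exp(12\delta Q/T).$$

Therefore $Q=\Omega(Td^k/\delta)=\Omega(Td^{k/2}/\epsilon)$, which proves Theorem 1. ∎

## V. Application: Federated Polynomial Regression

Let $f$ be a fixed polynomial activation of degree $p\ge1$. Let the labels $y_i\in[-1,1]$ be available through an oracle. The local gradient used in [2] is

$$\mathbf g(\mathbf w)=\frac1M\sum_if'(\mathbf x_i\cdot\mathbf w)\big(f(\mathbf x_i\cdot\mathbf w)-y_i\big)\,\mathbf x_i .$$

An *$\epsilon$-summary* is a classical description of a function $\widehat{\mathbf g}$ with $\|\widehat{\mathbf g}(\mathbf w)-\mathbf g(\mathbf w)\|_\infty\le\epsilon$ whenever $\|\mathbf w\|_1\le1$. It answers any number of adaptively chosen gradient requests in this ball without further queries.

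**Corollary.** *An $\epsilon$-summary can be computed with probability $2/3$ using $\widetilde O(D^{p+p/(p+1)}/\epsilon)$ queries. This is optimal up to logarithmic factors when $\epsilon\le c_fD^{-p}$ and $M\ge\epsilon^{-2}$.*

*Proof.* Estimate the moments of order $2p$ of the vectors $(\mathbf x_i,y_i,1)$. For $\|\mathbf w\|_1\le1$, each coordinate of $\mathbf g(\mathbf w)$ is a linear combination of these moments, with coefficients of total size $O_f(1)$. This gives the upper bound.

For the lower bound, take all labels to be zero. Put $\nu=2p-1$, and let $a\ne0$ be the leading coefficient of $ff'$. For independent uniform signs $s_1,\dots,s_\nu$,

$$\mathbb E_s\Big[s_1\cdots s_\nu\;\mathbf g^j\Big(\frac1\nu\sum_{l=1}^\nu s_le_{j_l}\Big)\Big]=\frac{a\,\nu!}{\nu^\nu}\,\mu_{j_1\dots j_\nu j}.$$

An $\epsilon$-summary thus determines all moments of order $2p$ to error $C_f\epsilon$, where we may take $C_f\ge1$. Theorem 1 applies. ∎

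For linear, quadratic and cubic activations, the optimal costs are therefore $D^{3/2}/\epsilon$, $D^{8/3}/\epsilon$ and $D^{15/4}/\epsilon$, up to logarithms. The absolute values of all entries are known in our hard instances. Hence the lower bound still holds if the norm oracle $U_{nf}$ of [2] is free.

## VI. Conclusions

For every fixed order, we determined the quantum entry-query cost of estimating a moment tensor at high precision, up to logarithmic factors. Reading samples in full is not optimal in this regime, and the largest possible saving over that method is $\widetilde\Theta(D^{1/(p+1)})$. The same exponent governs the evaluation of a random multilinear form.

The results count queries only. The algorithm uses $\widetilde O(D^k)$ qubits, and we have not bounded its gate count. The optimal query cost for $\epsilon\gg D^{-k/2}$ is not determined here.

## Appendix A. Proof of Lemma 1

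Place each flip at the midpoint of its time slot. Let $U$ be the set of sites that are flipped at least once, so $|U|\le L$.

**(1) Expand into diagrams.** Expand $V$ in its time-ordered series. A term consists of *events* $a$, each with a time $s_a$ and a label $S_a$, which apply the operators $A_{S_a}$. The series may be averaged term by term, because $\mathbb E\exp(\beta\sum_\tau\|B_{j_\tau}\|)<\infty$.

Wick's formula matches the events in pairs with equal labels. A pair $\{a,a'\}$ has weight $\beta^2\,v(s_a)\cdot v(s_{a'})$, where the product is bilinear. The final occupied set then depends only on the flips. We may assume it is empty, since otherwise every term vanishes.

Call an event *balanced* if exactly $r$ of its sites are occupied just before it. The matrix element of a term is $1$ if all its events are balanced, and $0$ otherwise.

A *diagram* $\mathcal D$ records the labels, the matching, and the order of the events at each site, up to renaming the events. It has no nontrivial automorphism, since events with equal labels are ordered. If $N$ denotes its number of pairs, then

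$$\mathbb E_t\langle\emptyset|V|\emptyset\rangle=\sum_{\mathcal D}\beta^{2N}I(\mathcal D),\qquad I(\mathcal D)=\int_{\Omega}\prod_{\{a,a'\}}v_a(s_a)\cdot v_{a'}(s_{a'})\,ds .$$

Here $\Omega\subseteq[0,L)^{2N}$ consists of the timings that respect the order at every site, and $v_a(s)=v(s)\mathbf 1[a\text{ is balanced at time }s]$. Given the diagram, this indicator depends only on $s$, and it changes only when a site of $S_a$ is flipped. We discard diagrams that have no timing in which all events are balanced.

**(2) Assign pairs to sites.** The orders at the sites generate a partial order on the events. The *layer* of an event is the length of the longest chain ending at it. Events in one layer have disjoint labels.

An event in the first layer contains a site of $U$, because it can be balanced. An event in a later layer shares a site with an event of the preceding layer. In either case, call the first such site its *anchor*.

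Assign both events of each pair to the anchor of the later one. Let $m_l$ be the number of events assigned to site $l$. All of them contain $l$, and $\sum_lm_l=2N$. We use the convention $0^0=1$.

**(3) Bound the integral.** We claim that

$$|I(\mathcal D)|\le e^{L/2}\big(CL\log_2^{4r}L\big)^N\prod_lm_l^{-m_l/2}.\tag{9}$$

Join two events by an edge if they are consecutive at some site. All degrees lie between $1$ and $4r$, so there are at most $4rN$ edges.

Subdivide $[0,L)$ dyadically. For a timing with distinct times, let $e_{ab}\ge1$ be the first depth at which the two ends of the edge $ab$ lie in different intervals. Put $e_a=\max_be_{ab}$, and let $I_a$ be the interval of depth $e_a$ that contains $s_a$. The box $\prod_aI_a$ lies in $\Omega$, and all its points have the same edge depths. These boxes therefore partition $\Omega$ up to a null set.

*Contribution of one box.* Let $\nu_a$ count the flips of sites of $S_a$ inside $I_a$. Then

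$$\Big\|\int_{I_a}v_a\Big\|_\infty\le2(1+\nu_a),\qquad\Big\|\int_{I_a}v_a\Big\|_1\le|I_a| .$$

It follows that

$$\Big\|\int_{I_a}v_a\Big\|_2^2\le2(1+\nu_a)\,|I_a|\min(1,|I_a|).$$

Events that share a site have disjoint intervals. Each flip is thus counted by at most one $\nu_a$, and $\prod_a(1+\nu_a)\le e^L$. By Cauchy–Schwarz within each pair, the box contributes at most

$$e^{L/2}(2L)^N\,2^{-\frac12\sum_ae_a}\prod_a\min(1,L2^{-e_a})^{1/2}.\tag{10}$$

*Number of boxes with given edge depths.* For $z\ge0$, keep only the edges of depth greater than $z$. Let this graph have $n_z$ non-isolated vertices and $g_z$ components of size at least two. Then $\sum_zn_z=\sum_ae_a$.

Within a component, binary digit $z+1$ of one time determines that digit of all the others. Indeed, the digits differ across an edge exactly when its depth is $z+1$. So there are at most $2^{\sum_zg_z}$ boxes.

Suppose that at least one box exists. The events assigned to $l$ fall into at most $2^z$ groups, according to their intervals of depth $z$. Each group lies within one component. Since $y\mapsto(y-2)_+$ is increasing and superadditive,

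$$n_z-2g_z\ge\sum_l(m_l-2^{z+1})_+ .$$

Moreover, $\sum_{z\ge0}(m-2^{z+1})_+\ge m\log_2m-3m$. The number of boxes is therefore at most

$$2^{\frac12\sum_ae_a}\,8^N\prod_lm_l^{-m_l/2}.\tag{11}$$

*Sum over edge depths.* Degrees are at most $4r$, so the last product in (10) is at most

$$\prod_{ab}\min(1,L2^{-e_{ab}})^{1/(4r)} .$$

Summing over the depth of one edge gives $O(\log L)$. Multiplying (10) by (11) and summing over all edge depths proves (9).

**(4) Count the diagrams.** Consider a set of events that is closed under taking predecessors. Let $E$ be the set of sites outside $U$ that occur in an odd number of these events. We first show that $|E|\le L$.

Fix a timing in which all events are balanced. Each event fills $r$ sites and empties $r$ sites, so the chosen events make a net change of zero. Their net change outside $U$ is $|E|$. At a site of $U$, they form an initial segment of the events at that site. Their net change there is thus at least minus the number of flips of that site. Summing over sites gives $|E|\le L$.

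Now generate a diagram at random, one layer at a time. Choose a uniform subset of $U$ as the anchors of the first layer. Process the anchors $l$ of each layer in increasing order. For each, create an event by one of the following two rules, selected by a fair coin.

- *Open a pair.* Choose a uniform label among those that contain $l$ and at least $r-1$ other sites of $U\cup E$. Here $E$ is computed from the events generated so far. Assign the pair to a uniform site of this label.
- *Close a pair.* Choose uniformly among the open pairs assigned to $l$, and copy its label.

After creating an event, choose a uniform subset of its sites as anchors for the next layer. Stop when no anchors remain, and abort if a required choice is impossible. At each site, order the events by their creation.

Every retained diagram can be generated in this way. When one of its events is created, the earlier events form a predecessor-closed set, and those that share a site with it are its predecessors. Its $r$ occupied sites therefore lie in $U\cup E$, a set of size at most $2L$.

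Opening a pair thus involves at most $4^r(2L)^{r-1}d^r$ possible labels. At site $l$ there are $m_l/2$ closings, each with at most $m_l$ choices. All other choices, apart from the initial subset, cost a constant factor per event. Hence

$$\Pr[\mathcal D]\ge2^{-L}\big(CL^{r-1}d^r\big)^{-N}\prod_lm_l^{-m_l/2}.$$

Comparing this with (9) gives

$$\beta^{2N}|I(\mathcal D)|\le(2\sqrt e)^L\big(C'\beta^2(Ld)^r\log_2^{4r}L\big)^N\Pr[\mathcal D]\le4^L\Pr[\mathcal D]$$

when $c_r$ is small enough. Summing over $\mathcal D$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Set $\theta=3^{-k}/2$, $\alpha=\theta/6$ and $\eta=\theta^2/648$. Bonami's inequality [19] gives $\mathbb Eh^4\le9^k(\mathbb Eh^2)^2$. Therefore

$$\mathbb E[h\sin\theta h]\ge\theta\,\mathbb Eh^2-\theta^3\,\mathbb Eh^4/6\ge\theta/3.\tag{12}$$

Let $\eta_*$ be the maximum of $\mathbb E[h\operatorname{Im}(\Theta\mathbf 1)]$ over Hermitian $\Theta$ with

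$$\|\Theta\|\le1,\qquad\max_l\|X_l\Theta X_l-\Theta\|\le1/T,\qquad\|\operatorname{Im}(\Theta\mathbf 1)\|_\infty\le1 .$$

If $\eta_*\ge\eta$, then the entrywise imaginary part of a maximizer is the required $\Gamma$.

**(1) Pass to the dual.** Put $\rho_0=|\mathbf 1\rangle\langle\mathbf 1|$. For a real function $u$,

$$\mathbb E[u\operatorname{Im}(\Theta\mathbf 1)]=\operatorname{tr}\big(\Theta\,\tfrac i2[u,\rho_0]\big).$$

Finite-dimensional norm duality gives a real function $u$ and Hermitian matrices $\Delta,\Sigma_l$ with

$$\tfrac i2[h-u,\rho_0]=\Delta+\sum_l(X_l\Sigma_lX_l-\Sigma_l),$$

$$\mathbb E|u|+\|\Delta\|_1+\frac1T\sum_l\|\Sigma_l\|_1\le\eta_* .\tag{13}$$

Conjugate the identity by $e^{is(h-u)}$, which commutes with every $X_l$, and integrate over $0\le s\le\theta$. Let $\rho_1$ be the projector onto the unit vector $e^{i\theta(h-u)}$. Since $2\theta\le1$, we obtain new matrices, still satisfying (13), with

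$$\rho_1-\rho_0=\Delta+\sum_l(X_l\Sigma_lX_l-\Sigma_l).$$

We may assume $\Sigma_l\succeq0$. To arrange this, replace $\Sigma_l=\Sigma_l^+-\Sigma_l^-$ by $\Sigma_l^++X_l\Sigma_l^-X_l$.

**(2) Build an algorithm.** Write $\Delta=\Delta^+-\Delta^-$ and $\Sigma=\sum_l\Sigma_l$. For $0\le n\le T$, put

$$\tau_n=\Big(1-\frac nT\Big)(\rho_0+\Delta^+)+\frac nT(\rho_1+\Delta^-)+\frac\Sigma T .$$

Then $\tau_n\succeq\Sigma/T$, and

$$\tau_{n+1}=\Big(\tau_n-\frac\Sigma T\Big)+\frac1T\sum_lX_l\Sigma_lX_l .$$

Purifications of the same operator differ by a unitary on the workspace. Choose a purification of $\tau_n$ in which query index $l$ carries $\Sigma_l/T$ and the idle index carries the rest. One query turns it into a purification of $\tau_{n+1}$.

Thus a $T$-query circuit $V$ maps $|0\rangle\mathbf 1+\chi$ to $|0\rangle e^{i\theta(h-u)}+\chi'$, where $\|\chi\|,\|\chi'\|\le\sqrt{\eta_*}$ by (13). The Hadamard test shows that $b(x)=\operatorname{Im}\langle0|V_x|0\rangle$ belongs to $\mathcal B_T$. Also

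$$\|b-\sin\theta h\|_2\le2\sqrt{\eta_*}+\sqrt{2\theta\,\mathbb E|u|}\le3\sqrt{\eta_*}.$$

By (12) and the hypothesis,

$$\theta/6\ge\mathbb E[bh]\ge\theta/3-3\sqrt{2\eta_*}.$$

Hence $\eta_*\ge\eta$. ∎
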